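\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Insuring against loss of quantum evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Sceptic gambles against forecasts of quantum systems, his capital is a positive operator, and reading it disturbs the systems. We ask how much of his best capital so far can be secured, whatever the joint state of the systems, by a rival who makes sequential measurements and has unlimited quantum memory. For classical observations a peak of $y$ can be turned into a permanent $F(y)$, with $F$ increasing, exactly when $\int_1^\infty F(y)y^{-2}\dd y\le1$. For quantum observations, with capitals compared in expected logarithm, we show that a multiple of $F$ can be secured exactly when $\int_e^\infty \ln F(y)/(y\ln^2y)\,\dd y<\infty$. In particular, no power $y^\alpha$ with $\alpha>0$ can be secured. The reason is that a quantum capital process can be stopped at any one level, but the stopped processes cannot be combined. If the loss may depend on the number $n$ of observations, all but $4\sqrt{L\ln(2n)}+\ln2$ of $L$ nats of evidence can be secured, and this order is optimal for $13\ln n\le L\le\sqrt n$.
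\end{abstract}

\section{Introduction}

In testing by betting \cite{SV}, evidence against Forecaster is the capital $\K_n$ of a Sceptic who starts from $1$ and never risks debt. Such evidence can disappear as play continues. Dawid, de Rooij, Shafer, Shen, Vereshchagin, and Vovk \cite{D} found how much of it can be made permanent. For an increasing function $F\ge0$, a Rival Sceptic who sees Sceptic's moves can keep his own capital $\K'_n$ above $F(\max_{i\le n}\K_i)$ if and only if
\begin{equation}\label{eq:classical}
  \int_1^\infty\frac{F(y)}{y^2}\,\dd y\le1 .
\end{equation}
Insurance is therefore cheap: $F(y)$ can grow like $y/\ln^{1+\epsilon}y$. The method, which goes back to \cite{EY,SV}, has two steps. Sceptic's capital is stopped at a level $u$, and the stopped processes are combined over $u$. The result and its relatives \cite{SSVV,D2} are now used to move evidence between filtrations \cite{CR} and in multiple testing \cite{TGH}.

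The method takes for granted that evidence can be looked at without being damaged. This article treats quantum observations, for which that is false. Sceptic's capital $\K_n$ is now an observable of the first $n$ systems. Measuring it at a time fixed in advance gives valid evidence, but the observables for different $n$ need not commute. Rival Sceptic has to produce an actual number $\K'_n$ at each step. As in \cite{D}, he does not know Sceptic's future moves, and his guarantee must hold whatever Reality does. Here this means for every joint state of the systems, not only for independent copies of one state.

We prove three results.
\begin{enumerate}
\item If capitals are compared in expected logarithm, the test (\ref{eq:classical}) applies to the \emph{logarithms} of the two capitals, up to lower-order corrections (Theorem~\ref{thm:calibration}). A multiple of $F$ can be secured if and only if
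\begin{equation}\label{eq:quantum}
  \int_e^\infty\frac{\ln F(y)}{y\ln^2y}\,\dd y<\infty .
\end{equation}
Of $L$ nats of evidence, a classical Rival Sceptic keeps $L-O(\ln L)$. A quantum one can keep about $L/\ln^{1+\epsilon}L$ for all large $L$, but not $L/\ln L$.
\item In terms of probabilities, every strategy is in the worst case no better, up to explicit error terms, than stopping at one randomly chosen level (Theorem~\ref{thm:one}). No unbounded $F$ can be secured with probability bounded away from zero, however long Rival Sceptic is allowed to take.
\item Most of the evidence can be kept if the price may grow with time. The loss on $L$ nats found within $n$ steps is then of order $\sqrt{L\ln n}$, with matching bounds for $13\ln n\le L\le\sqrt n$ (Theorem~\ref{thm:time}).
\end{enumerate}
The strategies work in every finite dimension, with the same constants. The negative results already hold for qubits forecast to be maximally mixed.

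Two lines of earlier work are close to ours. The first is maximal inequalities for operator martingales. Cuculescu \cite{Cu} showed how to stop such a martingale at one level when the underlying state is a trace; our Lemma~\ref{lem:stop} is a result of that kind. Junge \cite{J} proved the noncommutative Doob inequality, and Wang and Ramdas \cite{WR} study matrix supermartingales as tests. These results concern a single level or an operator majorant. They do not provide one sequence of measurements serving all levels. The second line is sequential quantum testing \cite{MV,LTT,ZSR,Price}, which studies sample sizes, error exponents, and regret for independent copies of a state. As far as we know, the insurance problem for measured capital has not been considered in either.

Throughout, ``increasing'' means nondecreasing and a ``positive'' operator is positive semidefinite. We write $I$ for the identity and identify an operator $X$ on the first $n$ systems with $X\otimes I$ on more systems. An expectation of the form $\infty-\infty$ is taken to be $-\infty$.

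\section{Calibrating quantum evidence}\label{sec:calibrating}

Fix a Hilbert space $\HH$ with $2\le\dim\HH<\infty$. Given density operators $\sigma_1,\sigma_2,\dots$ on $\HH$, write $\sigma(X):=\tr((\sigma_1\otimes\dots\otimes\sigma_n)X)$ for $X$ acting on $\HH^{\otimes n}$. Let $\EEE_n$ be the linear map that averages out the $n$th system: $\EEE_n(X\otimes Y):=\tr(\sigma_nY)X$. A \emph{record} is a finite sequence of outcomes from a fixed countably infinite set, and $\square$ is the empty record.

\medskip
\noindent\textbf{Protocol 1} (competitive scepticism with quantum observations).\\
Set $\K_0:=1$, $\Pi_\square:=1$, and $\K'_0:=\K'(\square):=1$. For $n=1,2,\dots$:
\begin{itemize}
\item Forecaster announces a density operator $\sigma_n$ on $\HH$.
\item Sceptic announces a positive operator $\K_n$ on $\HH^{\otimes n}$ with $\EEE_n(\K_n)\le\K_{n-1}$.
\item For each record $r$ of length $n-1$, Rival Sceptic announces positive operators $\Pi_{rx}$ on $\HH^{\otimes n}$ and numbers $\K'(rx)\ge0$ with
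\[
  \sum_x\Pi_{rx}=\Pi_r,\qquad
  \sum_x\sigma(\Pi_{rx})\K'(rx)\le\sigma(\Pi_r)\K'(r).
\]
\item Reality supplies the $n$th system, Rival Sceptic's measurement gives an outcome $x_n$, and $\K'_n:=\K'(x_1\dots x_n)$.
\end{itemize}

Forecaster and Sceptic do not see the outcomes $x_n$; the dependence of Sceptic's bets on earlier systems is contained in the operator $\K_n$. A \emph{play} is a sequence of legal moves $(\sigma_n,\K_n)$. A \emph{strategy} for Rival Sceptic gives his move at step $n$ as a function of the play up to step $n$.

Reality chooses a \emph{state} $\rho$, that is, a sequence of density operators $\rho_n$ on $\HH^{\otimes n}$ consistent under partial traces. We write $\rho(X):=\tr(\rho_nX)$, and $\rho(\K_i\ge y)$ for the value of $\rho$ on the spectral projection of $\K_i$ for $[y,\infty)$. The record $r$ has probability $\rho(\Pi_r)$. This defines a law $\PP_\rho$ for the outcomes, with expectation $\EE_\rho$. Under $\PP_\sigma$ the process $\K'_n$ is an ordinary nonnegative supermartingale, so Ville's inequality gives
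\begin{equation}\label{eq:ville}
  \PP_\sigma(\K'_n\ge a\text{ for some }n)\le1/a .
\end{equation}

Every sequential measurement with countably many outcomes, whatever memory or randomization it uses, is described by such operators $\Pi_r$. Conversely, every such family is realized by the Kraus operators
\begin{equation}\label{eq:kraus}
  \Pi_{rx}^{1/2}\,\Pi_r^{-1/2},
\end{equation}
where the inverse is taken on the support and the measurement is completed arbitrarily on the kernel. The unnormalized state after the record $r$ is then $\Pi_r^{1/2}\rho_n\Pi_r^{1/2}$.

An increasing function $F:[0,\infty)\to(0,\infty)$ is a \emph{quantum calibrator} if some strategy for Rival Sceptic ensures
\begin{equation}\label{eq:goal}
  \EE_\rho\ln\K'_n\ge\max_{1\le i\le n}\rho\bigl(\ln F(\K_i)\bigr)
\end{equation}
for all plays, all $n\ge1$, and all states $\rho$. If the plays are restricted to be diagonal in a fixed product basis, he can measure in that basis, and the strategy of \cite{D} gives (\ref{eq:goal}) for every $F$ satisfying (\ref{eq:classical}). Any further restriction on $F$ is thus due to noncommutativity.

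Let $\GG$ be the set of increasing functions $G:[0,\infty)\to[0,\infty)$ with
\[
  \int_0^\infty\frac{G(b)}{b^2}\,\dd b\le1 .
\]

\begin{theorem}\label{thm:calibration}
Let $F:[0,\infty)\to(0,\infty)$ be increasing.
\begin{enumerate}
\item If there is $G\in\GG$ such that $\ln F(b^2e^b)\le G(b)-5$ for all $b\ge0$, then $F$ is a quantum calibrator.
\item If $F$ is a quantum calibrator, there is $G\in\GG$ such that $\ln F(b^{-2}e^b)\le G(b)+6$ for all $b\ge1$.
\item The function $cF$ is a quantum calibrator for some $c>0$ if and only if (\ref{eq:quantum}) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The main work is done in Lemmas~\ref{lem:stop} and~\ref{lem:tree} below. For a probability measure $P$ on $[0,\infty]$ put
\[
  G_P(b):=\int_{[0,b]}u\,P(\dd u).
\]
By Fubini's theorem $\int_0^\infty G_P(b)b^{-2}\dd b=P((0,\infty))$, so $G_P\in\GG$. Conversely, as in Lemma~1 of \cite{D}, the right-continuous version of any $G\in\GG$ equals $G_P$, where $P(\dd u)=u^{-1}\dd G(u)$ on $(0,\infty)$ and the remaining mass is put at $0$.

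For part 1 we may therefore assume $G=G_P$ with $P$ concentrated on $[0,\infty)$. Rival Sceptic draws $k:=\lfloor U\rfloor$, where $U$ has law $P$. He sets half of his capital aside and uses the other half for the strategy of Lemma~\ref{lem:stop} with $\lambda=e^k$. His capital is always at least $1/2$, and it is at least $e^k$ once that strategy has raised its alarm. For $k\ge1$, the lemma with $y=k^2e^k$ shows that the alarm is raised by step $i$ with probability at least $\rho(\K_i\ge k^2e^k)-3/k$. Hence, for $i\le n$,
\[
  \EE_\rho(\ln\K'_n\mid U)
  \ge k\,\rho(\K_i\ge k^2e^k)-3-\ln2
  \ge U\rho(\K_i\ge U^2e^U)-5,
\]
and this also holds when $k=0$. Averaging over $U$ gives $\EE_\rho\ln\K'_n\ge\rho(g(\K_i))-5$, where $g$ is defined by $g(b^2e^b)=G(b)$. This proves part 1.

For part 2, fix a strategy ensuring (\ref{eq:goal}). For each $m$ consider the play of Lemma~\ref{lem:tree} with $n_j=m+j$ for $j\ge1$. It defines random variables $M_1,\dots,M_m\ge1$, where $M_h$ is Rival Sceptic's highest capital up to a step at which Sceptic's capital is $2^h$ with certainty. By (\ref{eq:goal}), $\ln F(2^h)\le\EE\ln M_h$. Let $P_m$ be the law of $\ln M_m$, and let $P$ be the weak limit of a subsequence of these laws on the compact space $[0,\infty]$.

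Fix $b\ge1$, put $y:=b^{-2}e^b>1$, and choose $h\ge1$ with $y\le2^h\le2y$. Then $2^he^{-b}\le2/b^2$. For $m\ge h$ we use (\ref{eq:tree}) with $a=e^t$ and $z=e^b$ when $t\le b$, and (\ref{eq:tail}) when $t>b$:
\begin{align*}
  \ln F(y)&\le\int_0^\infty\PP(M_h\ge e^t)\,\dd t\\
  &\le\int_0^b\Bigl(P_m([t,b])+e^{-t}+\frac{2\sqrt2}{b}\Bigr)\dd t+\int_b^\infty2^he^{-t}\,\dd t
  \le G_{P_m}(b)+6 .
\end{align*}
The function equal to $u$ on $[0,b]$ and to $0$ elsewhere is bounded and upper semicontinuous. Passing to the limit therefore gives $\ln F(y)\le G_P(b)+6$.

For part 3, rescale $F$ so that $F(0)=1$ and put $f(t):=\ln F(e^t)\ge0$. Condition (\ref{eq:quantum}) says that $\int_1^\infty f(t)t^{-2}\dd t<\infty$. If it holds, then $G(b):=\max(f(2b)-C,0)$ belongs to $\GG$ for large $C$, by dominated convergence. Since $b^2e^b\le e^{2b}$, part 1 applies to $e^{-C-5}F$. Conversely, suppose $cF$ is a quantum calibrator. Since $b^{-2}e^b\ge e^{b/2}$ for $b\ge9$, part 2 gives $f(b/2)\le G(b)+6-\ln c$ for such $b$, and the integral converges.
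\end{proof}

For example, a quantum calibrator can grow like a multiple of
\[
  \exp\bigl(\ln y/(\ln\ln y)^{1+\epsilon}\bigr)
\]
when $\epsilon>0$, but not when $\epsilon=0$. None of the classical calibrators $\alpha y^{1-\alpha}$, $0<\alpha<1$, survives, even after multiplication by a constant.

We now supply the lemmas. The first describes a measurement that converts part of Sceptic's capital into savings.

\begin{lemma}\label{lem:split}
Let $B,K\ge0$ be operators and $\lambda>0$. There are $A,B'\ge0$ with $A+B'=B$ and
\begin{equation}\label{eq:split}
  K^{1/2}B'K^{1/2}\le\lambda I,\qquad
  BKB=B'KB'+AKA+2\lambda A .
\end{equation}
If $B\le I$ and $\lambda\ge\|K\|$, then $A=0$.
\end{lemma}

\begin{proof}
Put $Y:=B^{1/2}KB^{1/2}$ and $f(y):=\min(1,\lambda/y)$, with $f(0):=1$. Define $B':=B^{1/2}f(Y)B^{1/2}$ and $A:=B-B'$. Since $\|X^*X\|=\|XX^*\|$, we have $\|K^{1/2}B'K^{1/2}\|=\|Yf(Y)\|\le\lambda$. For the equality in (\ref{eq:split}), substitute $Y$ in the identity
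\[
  y=yf(y)^2+y(1-f(y))^2+2\lambda(1-f(y))
\]
and multiply by $B^{1/2}$ on both sides. In the last case of the lemma $f(Y)=I$.
\end{proof}

A \emph{splitting strategy} obtains the operators $\Pi_{rx}$ from $\Pi_r$ by finitely many applications of Lemma~\ref{lem:split} with $K=\K_n$. Each piece carries an amount of \emph{savings}, initially $0$. When $B$ is split, $B'$ inherits its savings, and $A$ inherits them increased by $2\lambda$. If $s(r)$ denotes the savings of $\Pi_r$, the capital at a record of length $n$ is
\begin{equation}\label{eq:capital}
  \K'(r):=s(r)+\frac{\sigma(\Pi_r\K_n\Pi_r)}{\sigma(\Pi_r)} .
\end{equation}
If the denominator vanishes, so does the numerator, and we set $0/0:=0$. Formula (\ref{eq:capital}) is modelled on the Az\'ema--Yor martingales \cite{AY}.

Such a strategy is legal. Indeed, for $r$ of length $n-1$, (\ref{eq:split}) gives
\[
  \sum_x\bigl(s(rx)\Pi_{rx}+\Pi_{rx}\K_n\Pi_{rx}\bigr)=s(r)\Pi_r+\Pi_r\K_n\Pi_r,
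\]
and $\sigma(\Pi_r\K_n\Pi_r)=\sigma(\Pi_r\EEE_n(\K_n)\Pi_r)\le\sigma(\Pi_r\K_{n-1}\Pi_r)$. The measurements and the savings do not depend on the $\sigma_n$. The savings are therefore valid evidence against every sequence of forecasts under which Sceptic's moves are legal.

\begin{lemma}\label{lem:stop}
For each $\lambda>0$ Rival Sceptic has a strategy that may raise an alarm, has capital at least $2\lambda$ from the step of the alarm onwards, and satisfies
\[
  \PP_\rho(\text{no alarm by step }i)\le\Bigl(\sqrt{\rho(\K_i<y)}+\sqrt{\lambda/y}\Bigr)^2
\]
for all plays, states $\rho$, steps $i\ge1$, and $y>0$.
\end{lemma}

\begin{proof}
Until the alarm, split once at each step with parameter $\lambda$, and raise the alarm on the outcome $A$. Afterwards make no further splits. Let $B\le I$ be the operator of the record with no alarm by step $i$, and let $E$ be the spectral projection of $\K_i$ for $[y,\infty)$. By (\ref{eq:split}), $\|B^{1/2}\K_i^{1/2}\|\le\sqrt\lambda$, and so $\|B^{1/2}E\|\le\sqrt{\lambda/y}$. In the Hilbert--Schmidt norm,
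\[
  \sqrt{\rho(B)}\le\|B^{1/2}(I-E)\rho_i^{1/2}\|_2+\|B^{1/2}E\rho_i^{1/2}\|_2
  \le\sqrt{\rho(I-E)}+\sqrt{\lambda/y}.\qedhere
\]
\end{proof}

In all negative results we take $\HH=\mathbb{C}^2$ and $\sigma_n=I/2$. For a larger $\HH$, let Forecaster and Reality use a two-dimensional subspace, extend Sceptic's moves by zero, and compress Rival Sceptic's operators to the tensor powers of that subspace.

The next play forces Rival Sceptic to choose between collecting a small amount of evidence now and a large amount later. Fix $m\ge1$ and put $T:=2^m$. Call the first $m$ qubits the \emph{register}. Index its standard basis vectors $\psi_v$ by the leaves $v$ of the complete binary tree of height $m$. Write $h(v)$ for the height of a node, leaves having height $0$. Number the internal nodes $1,\dots,T-1$ in post-order (left subtree, right subtree, then the node itself), and identify them with their numbers.

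Fix integers $m<n_1<\dots<n_T$ and put $n_0:=0$. For an internal node $v$, label the standard basis of qubit $n_v$ by a sign $\epsilon_v=\pm1$. If $v'$ and $v''$ are the left and right children of $v$, put
\[
  \psi_v:=(\psi_{v'}+\epsilon_v\psi_{v''})/\sqrt2 .
\]
This is a unit vector in the span of the leaves below $v$, and it depends only on the signs in the subtree of $v$. Averaging over $\epsilon_v$ gives
\begin{equation}\label{eq:merge}
  \frac12\sum_{\epsilon_v=\pm1}2^{h(v)}\psi_v\psi_v^*
  =2^{h(v')}\psi_{v'}\psi_{v'}^*+2^{h(v'')}\psi_{v''}\psi_{v''}^* .
\end{equation}

Let $\Phi_0$ be the set of leaves, and obtain $\Phi_j$ from $\Phi_{j-1}$ by replacing the two children of $j$ by $j$. Sceptic's capital is $I$ before step $n_1$ and changes only at steps $n_1,\dots,n_{T-1}$. The operator $\K_{n_j}$ is block diagonal with respect to the standard basis of the qubits outside the register, and acts on the register as
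\[
  \sum_{v\in\Phi_j}2^{h(v)}\psi_v\psi_v^* .
\]
These moves are legal by (\ref{eq:merge}).

For an internal node $v$, define the state $\rho^v$ as follows. The qubits outside the register are independent, uniformly random standard basis vectors, and given their values the register is in the pure state $\psi_v$. The vectors indexed by $\Phi_v$ are orthonormal, so $\K_{n_v}=2^{h(v)}$ with certainty in the state $\rho^v$.

Given a strategy for Rival Sceptic and $1\le h\le m$, choose a node $v$ of height $h$ uniformly at random, let Reality use $\rho^v$, and put
\[
  M_h:=\max_{0\le n<n_{v+1}}\K'_n .
\]

\begin{lemma}\label{lem:tree}
For every strategy, $1\le h\le m$, and $1\le a\le z<\infty$,
\begin{align}
  \PP(M_h\ge a)&\le\PP(a\le M_m<z)+1/a+2\sqrt{2^h/z},\label{eq:tree}\\
  \PP(M_h\ge a)&\le2^h/a.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Put $N:=n_T-1$. For $0\le j<T$, let $A_j$ be the sum of $\Pi_r$ over the records of length $N$ on which $\K'_n\ge a$ first holds at a step $n\in[n_j,n_{j+1})$. Let $C_j$ be the sum over those of these records on which the capital also reaches $z$ by step $N$. Then $0\le C_j\le A_j$, and $A_j$ acts only on the first $n_{j+1}-1$ qubits.

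Let $\omega$ be a uniformly random standard basis vector of qubits $m+1,\dots,N$. Replace $A_j$ and $C_j$ by their diagonal blocks at $\omega$, so that they become random operators on the register. In the rest of the proof $\EE$ is the average over $\omega$. The operator $A_j$ does not depend on $\epsilon_w$ for $w>j$. By (\ref{eq:ville}),
\begin{equation}\label{eq:traces}
  \frac1T\sum_j\EE\tr A_j\le\frac1a,\qquad
  \frac1T\sum_j\EE\tr C_j\le\frac1z .
\end{equation}

From now on $v$ ranges over the nodes of height $h$. Let $\eta_v$ be the product of $\epsilon_w$ over the proper ancestors $w$ of $v$ that have $v$ in their right subtree, and put $\phi_v:=\sqrt{2^h/T}\,\eta_v\psi_v$. The vectors $\phi_v$ are orthogonal, have squared norm $2^h/T$, and sum to the vector $\psi$ of the root. By the definition of $M_h$,
\begin{equation}\label{eq:Mh}
  \PP(M_h\ge a)=\sum_j\sum_{v\ge j}\EE\langle\phi_v,A_j\phi_v\rangle .
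\end{equation}
The inner sum is at most $(2^h/T)\EE\tr A_j$, which proves (\ref{eq:tail}).

Let $v(j)$ be the first node of height $h$ with $v(j)\ge j$. Put $\xi_j:=\phi_{v(j)}$, or $\xi_j:=0$ if there is no such node, and put $\zeta_j:=\psi-\xi_j$. Define
\[
  \alpha:=\sum_j\EE\langle\xi_j,A_j\xi_j\rangle,\qquad
  \beta:=\sum_j\EE\langle\zeta_j,A_j\zeta_j\rangle .
\]
We relate three probabilities to $\alpha$ and $\beta$.

First, suppose $v>v(j)$. By the post-order numbering, all internal nodes in the subtree of $v$ exceed $j$, so their signs are independent of $A_j$. By (\ref{eq:merge}), the average of $\phi_v\phi_v^*$ over these signs is $1/T$ times the projection onto the span of the leaves below $v$. These projections are mutually orthogonal. So (\ref{eq:traces}) and (\ref{eq:Mh}) give
\begin{equation}\label{eq:first}
  \PP(M_h\ge a)\le\alpha+1/a .
\end{equation}

Second, suppose $v\ne v(j)$, and let $w$ be the lowest common ancestor of $v$ and $v(j)$. Then $w>v(j)\ge j$. Reversing $\epsilon_w$ reverses $\eta_v\eta_{v(j)}$ and does not affect $\psi_v$, $\psi_{v(j)}$, or $A_j$. Hence $\EE\langle\xi_j,A_j\zeta_j\rangle=0$, and
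\begin{equation}\label{eq:second}
  \PP(M_m\ge a)=\sum_j\EE\langle\psi,A_j\psi\rangle=\alpha+\beta .
\end{equation}

Third, $\PP(M_m\ge z)=\sum_j\EE\langle\psi,C_j\psi\rangle$, since $z\ge a$. We have $\langle\zeta_j,C_j\zeta_j\rangle\le\langle\zeta_j,A_j\zeta_j\rangle$ and $\langle\xi_j,C_j\xi_j\rangle\le(2^h/T)\tr C_j$. Minkowski's inequality and (\ref{eq:traces}) give
\[
  \sqrt{\PP(M_m\ge z)}\le\sqrt\beta+\sqrt{2^h/z}.
\]
As the left-hand side is at most $1$, it follows that $\beta\ge\PP(M_m\ge z)-2\sqrt{2^h/z}$. Together with (\ref{eq:first}) and (\ref{eq:second}), this is (\ref{eq:tree}).
\end{proof}

\section{Insuring one level at a time}

The restriction in Theorem~\ref{thm:calibration} is not caused by the use of expected logarithms. We now compare the two capitals in probability. For a strategy of Rival Sceptic and $a,y\ge1$, put
\begin{align*}
  \underline\pi(a,y)&:=\inf\PP_\rho(\K'_n\ge a\text{ for all }n\ge i),\\
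  \overline\pi(a,y)&:=\inf\PP_\rho(\K'_n\ge a\text{ for some }n).
\end{align*}
Both infima are over all plays, steps $i\ge1$, and states with $\rho(\K_i\ge y)=1$. The first quantity asks for immediate and permanent payment of $a$ when Sceptic certainly has $y$. The second accepts payment at any time, however late and however brief. Clearly $\underline\pi\le\overline\pi$.

\begin{theorem}\label{thm:one}
\begin{enumerate}
\item For every discrete probability measure $P$ on $[1,\infty)$ there is a strategy such that, for all $y\ge1$ and $1\le a\le z<\infty$,
\[
  \underline\pi(a,y)\ge P([a,z])-\frac{z}{2y}.
\]
\item For every strategy there is a probability measure $P$ on $[1,\infty]$ such that, for all $y\ge1$ and $1\le a\le z<\infty$,
\[
  \overline\pi(a,y)\le P([a,z])+\frac1a+3\sqrt{\frac yz}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, draw $u$ from $P$ and use Lemma~\ref{lem:stop} with $\lambda=u/2$. If $u\in[a,z]$ and $\rho(\K_i\ge y)=1$, then with probability at least $1-z/(2y)$ the capital is at least $a$ from step $i$ onwards.

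For part 2, fix $m$ and use the play of Lemma~\ref{lem:tree}, choosing the steps $n_j$ one after another so that Sceptic outwaits his rival. Let $n_1:=m+1$. Suppose $n_1,\dots,n_v$ have been chosen. They determine the state $\rho^v$ and the play up to step $n_v$. Consider the continuation in which Sceptic never changes his capital again. Choose $n_{v+1}>n_v$ so large that, in this continuation,
\[
  \max_{n<n_{v+1}}\K'_n\ge\min\Bigl(m,\sup_n\K'_n\Bigr)-\frac1m
\]
with $\PP_{\rho^v}$-probability at least $1-1/m$. Before step $n_{v+1}$, Rival Sceptic makes the same moves in this continuation as in the actual play.

Let $P_m$ now be the law of $M_m$, and let $P$ be the weak limit of a subsequence on $[1,\infty]$. The claim is trivial for $a=1$, so let $1\le a'<a$. Choose $h\ge1$ with $y\le2^h\le2y$. For all large $m$, the choice of the $n_j$ and (\ref{eq:tree}) give
\[
  \overline\pi(a,y)\le\PP(M_h\ge a')+\frac1m
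  \le P_m([a',z])+\frac1{a'}+3\sqrt{\frac yz}+\frac1m .
\]
Since $[a',z]$ is closed, we can let $m\to\infty$ along the subsequence. It remains to let $a'\uparrow a$.
\end{proof}

Take $z$ to be a small multiple of $y$ in part 1 and a large multiple in part 2. For large $a$, the theorem then says that the attainable probabilities are essentially those obtained by stopping at one random level. The classical Rival Sceptic divides his capital among the levels. The quantum one has to divide his probability of success.

\begin{corollary}\label{cor:two}
Every strategy satisfies
\[
  \overline\pi(a_1,y_1)+\overline\pi(a_2,y_2)\le1+\frac1{a_1}+\frac1{a_2}+3\sqrt{\frac{y_1}{a_2}}
\]
for $1\le a_1<a_2$ and $y_1,y_2\ge1$. Moreover, $\sup_{y\ge1}\overline\pi(a,y)\to0$ as $a\to\infty$.
\end{corollary}

\begin{proof}
Letting $z\to\infty$ in part 2 gives $\overline\pi(a,y)\le P([a,\infty))+1/a$, which implies the second statement. Letting $z\uparrow a_2$ gives $\overline\pi(a_1,y_1)\le P([a_1,a_2))+1/a_1+3\sqrt{y_1/a_2}$. Add the two bounds, taking $(a,y)=(a_2,y_2)$ in the first.
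\end{proof}

Consider, for example, the promises to reach $20$ if Sceptic certainly reaches $1000$, and to reach $10^7$ if he certainly reaches $10^{100}$. Either promise alone can be kept with probability at least $0.99$. With classical observations both can be kept with certainty. With quantum observations every strategy breaks one of them, in some play and state, with probability above $0.45$.

The proofs of Lemma~\ref{lem:tree} and of part 2 of Theorem~\ref{thm:one} use Rival Sceptic's budget constraint only through (\ref{eq:ville}). They therefore apply equally to the reciprocal of any always-valid p-value computed from sequential measurements.

\section{Insuring at a price that grows with time}

In Lemma~\ref{lem:tree} Sceptic needs at least $2^m$ steps to finish collecting $m$ bits of evidence. This suggests that evidence which is large compared with the logarithm of the elapsed time is easier to insure.

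\begin{theorem}\label{thm:time}
\begin{enumerate}
\item Rival Sceptic has a strategy such that, for all plays, states $\rho$, and $1\le i\le n$,
\[
  \EE_\rho\ln\K'_n\ge L-4\sqrt{L\ln(2i)}-\ln2,
  \qquad\text{where }L:=\rho(\ln(I+\K_i)).
\]
\item Let $n\ge2$ and $13\ln n\le L\le\sqrt n$. There is a play with $\|\K_i\|\le e^L$ for all $i$ that has the following property. For every strategy there are $i\le n$, $y\in[1,e^L]$, and a state $\rho$ with $\rho(\K_i\ge y)=1$ and
\[
  \EE_\rho\ln\K'_i<\ln y-\frac1{36}\sqrt{L\ln n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1 we use a splitting strategy whose levels move further apart as the record becomes more complex. Put $c_t:=2\ln(2t)$. Each piece carries a list of steps $t_1\le\dots\le t_k$, initially empty. For such a list define
\[
  q_j:=c_{t_1}+\dots+c_{t_j},\qquad q:=q_k,\qquad \ell:=q_1+\dots+q_k,
\]
empty sums being $0$. At step $n$, split the current piece with $\lambda:=\exp(\ell+q+c_n)$. The piece $B'$ keeps its list and is final for this step. The piece $A$, if nonzero, has $n$ appended to its list and is split again by the same rule. This terminates, because $\lambda$ eventually exceeds $\|\K_n\|$.

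Appending $n$ changes $\ell$ to $\ln\lambda$, so a piece with a nonempty list has savings at least $2e^\ell$. Rival Sceptic sets half of his capital aside and plays this strategy with the other half. His capital is then always at least $e^\ell/2$, and $\ell$ never decreases.

Fix $i$ and put $\kappa:=\sqrt{2c_i}=2\sqrt{\ln(2i)}$. There are finitely many records $r$ of length $i$ with $\Pi_r\ne0$, and they have distinct lists. Therefore
\[
  \sum_re^{-q(r)}\le\sum_{k\ge0}\Bigl(\sum_{t\ge1}\frac1{4t^2}\Bigr)^k\le2 .
\]
Also $q^2=\sum_j(q_j^2-q_{j-1}^2)\le2c_i\ell=\kappa^2\ell$. Put
\[
  \gamma(r):=\bigl(\sqrt{\ell(r)}+\kappa\bigr)^2\ge\ell(r)+2q(r)+2c_i,
  \qquad X:=\sum_re^{-\gamma(r)}\Pi_r .
\]
The operator $X$ is invertible and $X\le I/2$. By (\ref{eq:split}), $\K_i^{1/2}\Pi_r\K_i^{1/2}\le e^{\ell(r)+q(r)+c_i}I$, and so
\[
  \K_i^{1/2}X\K_i^{1/2}\le\sum_re^{-q(r)-c_i}I\le I/2 .
\]
Equivalently, $\K_i\le X^{-1}/2$. Hence $I+\K_i\le X^{-1}$. The logarithm is operator monotone and operator concave, so Jensen's operator inequality \cite{HP} gives
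\[
  \ln(I+\K_i)\le-\ln X\le\sum_r\gamma(r)\Pi_r .
\]
Applying $\rho$, we obtain $L\le\EE_\rho(\sqrt\ell+\kappa)^2\le(\sqrt{\EE_\rho\ell}+\kappa)^2$, with $\ell$ taken at step $i$. Thus $\EE_\rho\ell\ge L-2\kappa\sqrt L$, which proves part 1.

For part 2, put $\delta:=\sqrt{L\ln n}/36$ and
\[
  m:=\lfloor\tfrac12\log_2n\rfloor-1,\quad T:=2^m,\quad
  J:=\bigl\lfloor\sqrt{L/(18m)}\bigr\rfloor,\quad d:=T^{24J}.
\]
The assumptions force $n>2^{12}$. Hence $m\ge5$, $m\ge\frac13\log_2n$, $T\le\sqrt n/2$, and $J\ge1$. It follows that
\begin{equation}\label{eq:parameters}
  J\ln(Td)\le L,\qquad J(T\log_2d+m)\le n,\qquad \delta<\tfrac12J\ln T .
\end{equation}
Indeed, the first two left-hand sides are at most $25J^2m\ln2$ and $25J^2mT$, where $J^2m\le L/18$. For the third inequality, $\frac12J\ln T\ge\frac14\sqrt{(\ln2)/54}\,\sqrt{L\ln n}$.

The play consists of $J$ blocks. Each block has $T$ \emph{slots} of $\log_2d$ qubits, followed by a \emph{tag} of $m$ qubits with basis $|1\rangle,\dots,|T\rangle$. Let $\tau_t$ be the density operator of the slots in which slot $t$ is all zeros and the other slots are maximally mixed. Let $W_t$ swap slots $1$ and $t$, so that $W_t\tau_1W_t^*=\tau_t$. Define a density operator of the block by
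\[
  \tau:=\frac1T\sum_{s,t=1}^TW_s\tau_1W_t^*\otimes|s\rangle\langle t| .
\]
The unitary $\sum_tW_t\otimes|t\rangle\langle t|$ produces $\tau$ from the product of $\tau_1$ and a pure state. So $\tau$, multiplied by the dimension of the block, is $Td$ times a projection.

Let $\bar\rho$ be $\tau^{\otimes J}$ followed by maximally mixed qubits, and let Sceptic play the likelihood ratio $\K_i:=2^i\bar\rho_i$. His moves are legal. By (\ref{eq:parameters}), $\|\K_i\|\le(Td)^J\le e^L$ and the blocks end by step $n$. Suppose, for a contradiction, that a strategy satisfies
\begin{equation}\label{eq:assume}
  \EE_\rho\ln\K'_i\ge\ln y-\delta
  \quad\text{whenever }i\le n,\ y\in[1,e^L],\ \rho(\K_i\ge y)=1 .
\end{equation}
We show that its record must reveal the position of the zero slot, and that this loses evidence in every block.

Fix $0\le k<J$ and put $y_k:=(Td)^k$. Let $\rho^{k,t}$ be $\tau^{\otimes k}\otimes\tau_t$ followed by maximally mixed qubits. Let $\hat t$ be the first slot of block $k+1$ at whose end Rival Sceptic's capital is at least $y_k\sqrt d$, with $\hat t:=1$ if there is none. Before slot $t$ begins, $\rho^{k,t}$ is bounded by $y_k\sigma$. By (\ref{eq:ville}), the probability under $\rho^{k,t}$ that an earlier slot qualifies is at most $d^{-1/2}\le1/24$.

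Let $i$ be the last step of slot $t$. The marginal of $\tau$ on the slots is the diagonal operator $T^{-1}\sum_s\tau_s$, so $\K_i\ge y_kd/T$ with certainty in the state $\rho^{k,t}$. By (\ref{eq:assume}), $V:=\ln(y_kd/\K'_i)$ has mean at most $\delta+\ln T$ under $\rho^{k,t}$. Its negative part is at most $\K'_i/(y_kd)$, which has mean at most $1$ because $\rho^{k,t}\le y_kd\,\sigma$. Markov's inequality for the positive part of $V$ shows that slot $t$ fails to qualify with probability at most
\[
  \frac{2(\delta+\ln T+1)}{\ln d}\le\frac{J+4}{24J}\le\frac5{24}.
\]
Thus $\hat t\ne t$ with probability at most $1/4$. Let $t$ be uniformly distributed, and let $R$ be the record under $\rho^{k,t}$ at the end of the last slot of block $k+1$. Fano's inequality gives
\begin{equation}\label{eq:fano}
  H(t\mid R)\le\ln2+\tfrac14\ln T\le\tfrac12\ln T .
\end{equation}

The remaining step uses a pinching argument familiar from entropic uncertainty relations \cite{CCYZ}. Write $S$ for the von Neumann entropy and $D(\theta\|\theta'):=\tr\theta(\ln\theta-\ln\theta')$. We use the data-processing inequality \cite{Li}: $D$ does not increase when a channel is applied to both arguments. Define the channels
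\[
  \Lambda_i(Y):=\bigoplus_{|r|=i}\Pi_r^{1/2}Y\Pi_r^{1/2}.
\]
By (\ref{eq:kraus}), for $i\le i'$ the channel $\Lambda_{i'}$ is $\Lambda_i\otimes\mathrm{id}$ followed by another channel. Let $D_k$ be the relative entropy between the images of $\bar\rho$ and $\sigma$ under $\Lambda_i$, where $i$ is the last step of block $k$, and let $D_0:=0$.

Now let $i$ be the last step before the tag of block $k+1$. Let $\theta$ and $\theta_0$ be the images of $\bar\rho$ and $\sigma$ under $\Lambda_i\otimes\mathrm{id}$, where the identity acts on that tag. Let $Z(Y):=\sum_tE_tYE_t$, where $E_t$ projects the tag onto $|t\rangle$. Since $Z(\theta_0)=\theta_0$,
\begin{equation}\label{eq:pinch}
  D_{k+1}\le D(\theta\|\theta_0)=D(\theta\|Z(\theta))+D(Z(\theta)\|\theta_0).
\end{equation}
The map $Z$ commutes with $\Lambda_i\otimes\mathrm{id}$, and $Z(\tau)=T^{-1}\sum_t\tau_t\otimes|t\rangle\langle t|$ has relative entropy $\ln d$ with respect to the maximally mixed state. By data processing and additivity, the last term of (\ref{eq:pinch}) is at most $D_k+\ln d$.

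For the other term write $\theta=\bigoplus_rp_r\theta_r$, with density operators $\theta_r$. The numbers $p_r\tr(E_t\theta_r)$ form the joint law of $(t,R)$ in (\ref{eq:fano}). We have $\theta_r=\sum_t\theta_r^{1/2}E_t\theta_r^{1/2}$, and the summands have the same nonzero eigenvalues as the operators $E_t\theta_rE_t$. Concavity of $S$ therefore gives $S(Z(\theta_r))\le S(\theta_r)+H(t\mid R=r)$. Hence
\[
  D(\theta\|Z(\theta))=\sum_rp_r\bigl(S(Z(\theta_r))-S(\theta_r)\bigr)\le H(t\mid R)\le\tfrac12\ln T .
\]
Summing (\ref{eq:pinch}) over the blocks yields $D_J\le J\ln(Td)-\frac12J\ln T$.

Finally, let $i$ be the last step of block $J$. Since $\EE_\sigma\K'_i\le1$, Jensen's inequality bounds $\EE_{\bar\rho}\ln\K'_i$ by the relative entropy between the laws of the record under $\bar\rho$ and $\sigma$, which is at most $D_J$. By (\ref{eq:parameters}), $\EE_{\bar\rho}\ln\K'_i<J\ln(Td)-\delta$. But $\K_i=(Td)^J$ with certainty in the state $\bar\rho$, which contradicts (\ref{eq:assume}).
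\end{proof}

The strategy of part 1 does not need to know $L$, $i$, or $\rho$. It keeps a fraction $1-o(1)$ of the expected log-evidence whenever $L/\ln(2i)\to\infty$. By Theorem~\ref{thm:calibration}, no strategy keeps a fixed positive fraction for all large $L$ regardless of when the evidence was found.

\end{document}
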